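# A short proof of concentration for two-dimensional random projection

Claude

*Autonomous unpublished manuscript*

**Keywords:** Random projection; Concentration of measure; Kronecker product

## Abstract

Two-dimensional random projection compresses an $n\times n$ image $X$ to the $m\times m$ matrix $AXB^T$. Its basic guarantee, stated by Eftekhari, Babaie-Zadeh and Abrishami Moghaddam, is that the rescaled norm of $X$ is preserved except with a probability exponentially small in $m$. In this paper, the guarantee is proved from first principles in less than a page. The analytic part of earlier proofs is replaced by one termwise comparison of power series, which handles both tails and all sub-Gaussian distributions at once. The exponent is explicit and independent of $n$, and the assumption that the Kronecker product has sub-Gaussian entries is not needed.

## 1. Introduction

A random linear map can greatly reduce the dimension of a data set while nearly preserving its geometry. This fact underlies the Johnson–Lindenstrauss (JL) Lemma [1] and the stable embedding of sparse signals [2]. For images, however, an unstructured projection matrix is often too large to store. Two-dimensional random projection (2D-RP) avoids the problem by multiplying the image by one small random matrix on each side. Its concentration inequality is the main theorem of Eftekhari et al. [3, Theorem 3]. Their argument partitions the rows of a Kronecker product into independent groups, applies Hölder's inequality twice, and estimates an exponential moment in two passes.

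A better strategy has since become standard: apply the factors one at a time [4–6]. In particular, Shestakov et al. [6] obtain a dimension-free bound for Gaussian and Bernoulli factors by conditioning. It then remains to show that a single factor preserves the Frobenius norm. This follows from the Hanson–Wright inequality [7,8], which is a deeper result. More simply, the convexity argument of Roosta-Khorasani and Ascher [9] reduces it to an estimate for the square of one sub-Gaussian variable. Short proofs of that estimate were given by Matoušek [10], by Indyk and Naor [11] and, for strictly sub-Gaussian variables, by Garivier and Pilliat [12]. The simplest complete proof that we know from the literature is obtained by combining these three steps, and most of its work lies in the last one.

Here we keep the conditioning and convexity steps, and replace the last step by a deterministic inequality that is checked in one line. No auxiliary Gaussian variable is introduced, no integral is evaluated, and the lower tail needs no argument of its own. The proof quotes no concentration result.

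Section 2 fixes the notation and recalls the earlier one-dimensional arguments. Section 3 states the main theorem and compares the proofs, and Section 4 derives the consequences for finite sets and sparse images. The whole proof of the main theorem is in Appendix A.

## 2. 1D random projection

We use the normalization of [3] throughout.

**Definition 1** (*cf. [3, Definition 1]*). A matrix $A\in\mathbb R^{m\times n}$ has isometry constant $\varepsilon$ for $x\in\mathbb R^n$ if

$$
(1-\varepsilon)\sqrt{\frac mn}\,\|x\|_2\le\|Ax\|_2\le(1+\varepsilon)\sqrt{\frac mn}\,\|x\|_2 . \tag{1}
$$

It has isometry constant $\varepsilon$ for a set if (1) holds for each member of the set.

We call $A$ an admissible random (AR) matrix with parameter $v$ if its entries are independent and each entry $\alpha$ of $\sqrt nA$ satisfies

$$
\mathbb E\alpha=0,\qquad \mathbb E\alpha^2=1,\qquad \mathbb Ee^{\theta\alpha}\le e^{v\theta^2}\quad\text{for all }\theta\in\mathbb R. \tag{2}
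$$

Expanding at $\theta=0$ shows that $v\ge1/2$. Gaussian and Bernoulli matrices are strictly sub-Gaussian, which means that $v=1/2$ is allowed.

To prove that (1) holds with high probability, one needs a bound $\mathbb Ee^{ty^2}\le e^{t+Ct^2}$ for small $t$ of either sign, where $y$ satisfies (2). The argument of [10] has three parts:

1. An independent standard Gaussian variable $g$ is introduced, and a Gaussian integral gives
$$
\mathbb Ee^{ty^2}=\mathbb Ee^{\sqrt{2t}\,gy}\le\mathbb Ee^{2vtg^2}=(1-4vt)^{-1/2},\qquad 0\le t<1/(4v).
$$
2. This bound has slope $2v$ at the origin, whereas slope $1$ is required. It is therefore fed into a Taylor expansion to produce a second, sharper bound.
3. Negative $t$ is treated separately, through a bound on the fourth moment.

The first two parts also appear in [3, Lemma 1]. The proof in [12] avoids the second part by assuming $v=1/2$. The textbook alternative passes from (2) to tail bounds, integrates the tails to obtain moments, and then develops Bernstein's inequality for sub-exponential variables [13]. None of these results is used below.

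## 3. 2D random projection

Let $A$ and $B$ be independent $m\times n$ AR matrices. The 2D-RP of $X\in\mathbb R^{n\times n}$ is $AXB^T$, whose vectorization is $(B\otimes A)\,vec(X)$. Since $B\otimes A$ has size $m^2\times n^2$, it has isometry constant $\varepsilon$ for $X$ exactly when

$$
(1-\varepsilon)\frac mn\|X\|_F\le\|AXB^T\|_F\le(1+\varepsilon)\frac mn\|X\|_F, \tag{3}
$$

where $\|\cdot\|_F$ is the Frobenius norm. The following explicit form of the main theorem of [3] is proved in Appendix A.

**Theorem 1** (*cf. Eftekhari et al. [3, Theorem 3]*). *Let $\varepsilon\in(0,1)$ and $X\in\mathbb R^{n\times n}$, and let $A,B\in\mathbb R^{m\times n}$ be independent AR matrices with parameter $v$. Then, for all $m$ and $n$, $B\otimes A$ has isometry constant $\varepsilon$ for $X$ with probability at least*

$$
1-4\exp\Big(-\frac{\varepsilon^2m}{240v^2}\Big).
$$

*In particular, with $c=\varepsilon^2/(480v^2)$, the probability exceeds $1-e^{-cm}$ as soon as $cm>\ln4$.*

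The proof rests on the following inequality, which holds for all real $t,y$ and all $v>0$:

$$
e^{ty^2}\le1+ty^2+\sum_{k\ge2}|2vt|^k\cosh\big(y\sqrt{k/v}\big). \tag{4}
$$

If $y$ satisfies (2), the $k$th hyperbolic cosine has mean at most $e^k$, so the mean of the sum is bounded by a geometric series. The linear term is exact, and the sign of $t$ plays no role. Thus (4) does the work of all three parts listed in Section 2. Table 1 summarizes the comparison. The price is a numerical constant worse than those available for $v=1/2$ [9,12].

**Table 1.** Comparison of proofs. Here $w$ is the parameter in (2) for the entries of $nB\otimes A$.

| | Original proof [3] | Combination of [6,9,10] | Appendix A |
|---|---|---|---|
| Dependent rows | Partition and Hölder | Conditioning | Conditioning |
| Columns of the image | Hölder | Convexity | Convexity |
| Upper tail | Auxiliary Gaussian, integral, second pass | Auxiliary Gaussian, integral, second pass | Inequality (4) |
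| Lower tail | Not written out | Separate fourth-moment argument | No further work |
| Order of the exponent | $\varepsilon^2m/(n^2w^2)$ | $\varepsilon^2m/v^2$ | $\varepsilon^2m/v^2$ |

Theorem 1 has the full strength of the original result. The facts needed for this comparison are verified in Appendix B.

First, the statement in [3] displays neither a lower bound on $m$ nor the dependence of $c$ on the sub-Gaussian parameter. Both must be understood, since the statement is false if either is omitted. The independence of $A$ and $B$ is also implicit there, and is used in [3, Eq. (8)].

Second, [3] assumes that the entries of $B\otimes A$ are sub-Gaussian, which excludes Gaussian factors. Theorem 1 does not need this assumption. When it does hold, one may take $v=2w$, so our exponent is at least $\varepsilon^2m/(960w^2)$. The exponent reached in [3, Eqs. (18) and (19)] is $\varepsilon^2m/(400n^2w^2)$, which still depends on $n$. Theorem 1 gives the dimension-free constant that the original statement asserts.

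Third, [3] lists orthoprojectors among its examples, although their entries are not independent. Theorem 1 also holds for uniformly distributed orthoprojectors, with $v=1/2$.

## 4. Applications of 2D random projection

The embedding results follow from Theorem 1 in the usual way. For a set of $L$ images, the union bound shows that $B\otimes A$ has isometry constant $\varepsilon$ for the whole set with probability at least $1-4e^{-cm}$, provided that $cm\ge\ln L$.

For sparse images, let $\Sigma_k^3$ be the set of $n\times n$ matrices with at most $k^2$ nonzero entries. This is the largest of the three sparse models in [3]. The covering method of [2] gives the next result, which is proved in Appendix C.

**Theorem 2.** *Let $\varepsilon$, $A$ and $B$ be as in Theorem 1, let $1\le k\le n$ be an integer, and put $c'=\varepsilon^2/(12000v^2)$. If $c'm\ge2k^2\ln(5n/k)$, then $B\otimes A$ has isometry constant $\varepsilon$ for $\Sigma_k^3$ with probability at least $1-4e^{-c'm}$.*

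This condition has one logarithmic factor, where [3, Theorem 4] has two. The improvement is not new, as it also follows from known restricted isometry bounds for Kronecker products [14].

## 5. Conclusions

The concentration inequality for 2D-RP was derived from a comparison of two power series, together with convexity, Markov's inequality and one conditioning. The argument covers all independent AR factors. Its exponent is linear in $m$, which is the best possible order for a bound valid for every image (Appendix B). No attempt was made to optimize the constants, or to obtain the faster rates that may hold for images of large effective rank.

## Appendix A. Proof of Theorem 1

The convexity step below is that of [9, Theorem 1], and the conditioning step is standard; see [4,5] and [6, Appendix C.6]. Inequality (4) joins two classical devices: bounding a power by an exponential (see, e.g., [15]), and summing moment bounds as a geometric series, as in the proof of Bernstein's inequality.

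We first verify (4). Keeping one term of the series of $\cosh$, and using $(2k)!\le(2k)^kk!$, gives

$$
\cosh\big(y\sqrt{k/v}\big)\ge\frac{(k/v)^ky^{2k}}{(2k)!}\ge\frac{y^{2k}}{(2v)^kk!}.
$$

Hence the $k$th summand in (4) is at least $(ty^2)^k/k!$, which proves (4).

**Lemma 1.** *Let $A\in\mathbb R^{m\times n}$ be an AR matrix with parameter $v$, let $M$ be a fixed real matrix with $n$ rows, and let $\varepsilon\in(0,1)$. Then, except with probability at most $2e^{-\varepsilon^2m/(240v^2)}$,*

$$
(1-\varepsilon)\frac mn\|M\|_F^2\le\|AM\|_F^2\le(1+\varepsilon)\frac mn\|M\|_F^2. \tag{5}
$$

**Proof.** The case $M=0$ is trivial, so assume $\|M\|_F=1$. Write the nonzero columns of $M$ as $\sqrt{p_j}\,u_j$, with $\|u_j\|_2=1$ and $\sum_jp_j=1$. For a row $a^T$ of $\sqrt nA$, put

$$
y_j=a^Tu_j,\qquad Z=\|a^TM\|_2^2=\sum_jp_jy_j^2 .
$$

By (2) and the independence of the entries, $\mathbb Ey_j^2=1$ and $\mathbb Ee^{\theta y_j}\le\prod_le^{v\theta^2u_{jl}^2}=e^{v\theta^2}$. In particular, $\mathbb E\cosh(y_j\sqrt{k/v})\le e^k$.

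Let $K=2ev$. For every real $t$ with $K|t|\le1/2$, convexity and (4) give

$$
\mathbb Ee^{tZ}\le\sum_jp_j\,\mathbb Ee^{ty_j^2}\le1+t+\sum_{k\ge2}(K|t|)^k\le1+t+2K^2t^2\le e^{t+2K^2t^2}.
$$

The variable $S=n\|AM\|_F^2-m$ is the sum of $Z-1$ over the $m$ independent rows. Therefore

$$
\mathbb Ee^{tS}\le e^{2mK^2t^2}\qquad\text{for }K|t|\le1/2. \tag{6}
$$

Take $t=\varepsilon/(4K^2)$, which is allowed because $K\ge e$. By Markov's inequality,

$$
\Pr\{|S|>\varepsilon m\}\le e^{-t\varepsilon m}\,\mathbb E\big(e^{tS}+e^{-tS}\big)\le2e^{-\varepsilon^2m/(8K^2)} .
$$

The event $|S|\le\varepsilon m$ is (5), and $8K^2=32e^2v^2<240v^2$. □

**Proof of Theorem 1.** Apply Lemma 1 to $A$ with $M=X$. Then condition on $A$, and apply it to the independent matrix $B$ with $M=(AX)^T$, noting that $\|B(AX)^T\|_F=\|AXB^T\|_F$. Except with probability at most $4e^{-\varepsilon^2m/(240v^2)}$, both instances of (5) hold, and then

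$$
(1-\varepsilon)^2\frac{m^2}{n^2}\|X\|_F^2\le\|AXB^T\|_F^2\le(1+\varepsilon)^2\frac{m^2}{n^2}\|X\|_F^2 .
$$

Taking square roots gives (3). The failure bound equals $4e^{-2cm}$, which is less than $e^{-cm}$ when $cm>\ln4$. □

## Appendix B. Proof of the remarks following Theorem 1

This appendix only compares Theorem 1 with the wording of [3]. It is not used in Appendix A.

*A lower bound on $m$ is necessary.* Let $A$ and $B$ have independent uniform entries $\pm1/\sqrt n$. Take $X=xx^T$ with $x=(1,1,0,\dots,0)^T/\sqrt2$, so that $\|X\|_F=1$. Then

$$
\frac nm\|AXB^T\|_F=\frac nm\|Ax\|_2\|Bx\|_2=\frac{2\sqrt{IJ}}m,
$$

where $I$ and $J$ are independent binomial variables with parameters $(m,1/2)$. For $m=1$ this quantity is $0$ or $2$. So (3) fails surely, and no $c>0$ gives a success probability above $1-e^{-cm}$. For general $m$, it vanishes with probability at least $2^{-m}$, so the exponent cannot grow faster than linearly in $m$.

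*The constant must depend on the distribution.* Let each entry equal $0$ with probability $1-p$, and $\pm1/\sqrt{pn}$ with probability $p/2$ each. The entries of $B\otimes A$ are bounded, and hence sub-Gaussian. If $X$ has one nonzero entry, then $AX=0$ with probability $(1-p)^m$. Given any $c>0$, this exceeds $e^{-cm}$ for every $m$ once $p$ is small enough.

*One may take $v=2w$.* Let $\alpha$ and $\beta$ be entries of $\sqrt nA$ and $\sqrt nB$, and suppose that $\mathbb Ee^{\theta\alpha\beta}\le e^{w\theta^2}$ for all $\theta$. Since $\mathbb E\beta^{2k}\ge(\mathbb E\beta^2)^k=1$, comparing series gives $\mathbb E\cosh(\theta\alpha)\le\mathbb E\cosh(\theta\alpha\beta)\le e^{w\theta^2}$. Also $\mathbb Ee^{-\theta\alpha}\ge1$, because $\mathbb E\alpha=0$. Hence

$$
\mathbb Ee^{\theta\alpha}\le2\,\mathbb E\cosh(\theta\alpha)-1\le2e^{w\theta^2}-1\le e^{2w\theta^2}.
$$

The same argument applies to $\beta$.

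*Orthoprojectors.* Let $G\in\mathbb R^{m\times n}$, $m\le n$, have independent $\mathcal N(0,1/n)$ entries, and put $W=GG^T$ and $P=W^{-1/2}G$. Let $O$ be an independent, uniformly distributed orthogonal matrix. Replacing $G$ by $GO$ preserves its distribution, fixes $W$, and replaces $P$ by $PO$. Thus $P$ is a uniformly distributed orthoprojector independent of $W$. As $\mathbb EW=I_m$,

$$
\mathbb E\big[\|GM\|_F^2\,\big|\,P\big]=\operatorname{tr}\big(M^TP^T(\mathbb EW)PM\big)=\|PM\|_F^2 .
$$

By Jensen's inequality, (6) for $G$ implies (6) for $P$, with $v=1/2$. The rest of Appendix A applies unchanged.

## Appendix C. Proof of Theorem 2

We use the following covering fact [16, Lemmas 5.2 and 5.4]. The unit sphere of $\mathbb R^s$ contains a set $Q$ of at most $9^s$ points such that every symmetric $s\times s$ matrix $H$ has operator norm $\|H\|\le2\max_{q\in Q}|q^THq|$.

Put $s=k^2$ and $D=(n/m)\,B\otimes A$. Place a copy of $Q$ on each support $T\subset\{1,\dots,n^2\}$ of size $s$. The total number of points is at most

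$$
\binom{n^2}{k^2}9^{k^2}\le\Big(\frac{9en^2}{k^2}\Big)^{k^2}\le\Big(\frac{5n}k\Big)^{2k^2}\le e^{c'm}.
$$

Apply Theorem 1 to each point with $\varepsilon/5$ in place of $\varepsilon$. Each application fails with probability at most $4e^{-2c'm}$. So, with probability at least $1-4e^{-c'm}$, every point $q$ satisfies

$$
\big|\|Dq\|_2^2-1\big|\le\frac{2\varepsilon}5+\frac{\varepsilon^2}{25}\le\frac\varepsilon2 .
$$

Let $D_T$ consist of the columns of $D$ indexed by $T$. On the above event, the covering fact gives $\|D_T^TD_T-I_s\|\le\varepsilon$ for every $T$. Hence every unit vector $x$ with at most $s$ nonzero entries satisfies $\big|\|Dx\|_2-1\big|\le\big|\|Dx\|_2^2-1\big|\le\varepsilon$. □
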